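\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sfat}{\mathrm{sfat}}
\newcommand{\dfix}{d^{\mathsf{fix}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Trees with Variable Gaps and Tight Bounds for Online Regression}
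\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a combinatorial formula, accurate up to universal constants for every uniformly bounded class, for the minimax cumulative squared error of online regression with mean-zero noise. The formula counts the leaves of trees whose nodes split the class with gaps $\gamma$ and whose branches satisfy $\sum\gamma^{-2}\le n$. The same count determines the minimax redundancy of every class of conditional distributions on a fixed finite alphabet. For convex classes it reduces to the sequential scale-sensitive dimension, with no logarithmic factor and no growth assumption, whereas absolute error is determined by a gapped dimension. For arbitrary labels, we place the minimax regret between the largest term and the sum of one explicit series of leaf counts.
\end{abstract}

\section{Introduction}

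The Littlestone dimension of a binary class equals its optimal mistake bound and fixes its agnostic regret up to a constant \cite{Lit88,BPS09,ABD21}. In regression with noisy labels, the link between shattering and minimax rates has been looser. Rakhlin and Sridharan \cite{RS14} bounded regret by sequential entropy, and in the regime of fast rates they proved lower bounds for a modified class. Jia, Polyanskiy and Rakhlin \cite{JPR25a} obtained lower bounds for the class itself through a \emph{gapped} dimension, in which the shattering functions must stay near prescribed values.

These results identify the exponent of $n$ when entropy grows polynomially, but they lose logarithmic factors. A sharper analysis of the same dimensions cannot remove the loss in general. The class consisting of the constants $0$ and $1$, and the class of indicators of single integers, have the same sequential scale-sensitive dimension $\sfat$ and the same gapped dimension. We will see that their minimax errors are of order $1$ and $\log n$.

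In this paper, we find a parameter that is correct for every class. We let the gap of a shattered tree vary from node to node, allow the tree to be unbalanced, and count its leaves. Let $N_n(\cF)$ be the largest number of leaves when $\sum\gamma^{-2}\le n$ along every branch. Let $\cE_n(\cF)$ be the minimax cumulative squared error when contexts are adversarial and labels have conditional mean $f(x_t)$ for an unknown $f\in\cF$. Our main result is that, whenever $N_n(\cF)>1$,
\begin{equation}\label{eq:intro1}
\cE_n(\cF)\asymp\log N_n(\cF).
\end{equation}
If $\cF$ is convex, then balanced trees with a single gap suffice, and
\begin{equation}\label{eq:intro2}
\cE_n(\cF)\asymp\sup_{\alpha>0}\min\{n\alpha^2,\ \sfat(\cF,\alpha)\}.
\end{equation}

To motivate the definition, note that a gap $\gamma$ takes about $\gamma^{-2}$ noisy labels to detect. Hence $\sum\gamma^{-2}$ is the time needed to walk down a branch, and the logarithm of the number of leaves is the information gained on the way. The obstacle addressed in \cite{JPR25a} is that shattering functions may overshoot the gap, so that labels at one node give away later turns. We allow any overshoot. The information in a label is at most a constant times the posterior variance of $f(x_t)$, and the forecaster pays that variance as loss. For absolute error this accounting fails, and we show that a gapped dimension is then exactly the right parameter for convex classes.

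Several ingredients have precedents. For binary classes, $N_n$ is essentially the thicket shatter function \cite{Bha21}. Separating trees appear in \cite{MV03}, unbalanced mistake trees in \cite{FHMM23}, and node-dependent gaps in the characterization of noiseless online regression in \cite{AHK23}. Our randomized experts are a form of the fractional covers of \cite{ABD21,BDR21}, where corrections are also made on randomly selected rounds. Those covers, and the recent integral covers of \cite{ST26}, have log-size of order $\sfat(\cF,c\alpha)\log(1/\alpha)$. That bound is sharp in the worst case over classes, but \eqref{eq:intro2} shows that a convex class never pays the logarithm in its error. Bounding cumulative risk below by mutual information is classical \cite{YB99}, and constant-factor formulas in terms of metric entropy are known for a fixed Gaussian design \cite{Mou23}.

\paragraph{Organization} Section~\ref{sec:var} defines the leaf count, compares it to $\sfat$, and states \eqref{eq:intro1} and \eqref{eq:intro2}. It then treats logarithmic loss and arbitrary labels. For arbitrary labels our bounds match under a growth condition, and we show that leaf counts cannot determine the regret of every class. Section~\ref{sec:fix} treats absolute error. The proofs are in the appendices.

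\paragraph{Notation} Throughout, $\cF\subseteq\{f:\cX\to[-1,1]\}$ has at least two elements, and $\Delta=\sup_{f,g\in\cF,\,x\in\cX}|f(x)-g(x)|$. Logarithms are natural and $z_+=\max\{z,0\}$. The letters $c,C$ and the relations $\lesssim,\gtrsim,\asymp$ refer to universal positive constants unless stated otherwise.

\section{Trees with Variable Gaps}\label{sec:var}

\subsection{Leaf Counts and Covers}

\begin{definition}[Gap Tree and Leaf Count]\label{def:tree}
A \emph{gap tree} for $\cF$ is a finite rooted tree in which every internal node has a left and a right child. Each leaf is labeled by a function in $\cF$. Each internal node $u$ is labeled by a context $x_u\in\cX$ and a gap $\gamma_u>0$ such that
\[
g(x_u)-f(x_u)\ge\gamma_u\qquad\text{for all leaves $f$ in the left subtree and $g$ in the right subtree of $u$.}
\]
The \emph{cost} of a leaf is $\sum_u\gamma_u^{-2}$, summed over its ancestors. We write $N_n(\cF)$ for the largest number of leaves of a gap tree in which every leaf has cost at most $n$, and set
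\[
L_n(\cF)=\log N_n(\cF)+\min\{1,n\Delta^2\}.
\]
\end{definition}

Gaps are at most $2$, so $N_n\le2^{4n}$. The second term of $L_n$ affects its order only when $N_n=1$.

The leaf count controls a sequential cover of the following kind. On round $t$, a \emph{randomized expert} announces values that depend on $x_{1:t}$ and on its earlier choices $\omega_{1:t-1}$. It then draws $\omega_t$ from a finitely supported distribution $\pi_t(\cdot\mid x_{1:t},\omega_{1:t-1})$. A \emph{steering} of the expert is another family of kernels $\rho_t$ of the same form. For a fixed sequence $x_{1:n}$, we write $\pi$ and $\rho$ for the two laws of $\omega_{1:n}$. Let
\[
\psi(\delta,w)=w+\delta^2\log(e+\delta^2/w)\ \ge\ \delta^2 .
\]

\begin{proposition}\label{prop:cover}
For every $\cF$ and $n$ there is a randomized expert, announcing $v_t\in[-1,1]$ and $w_t>0$, with the following property. Each $f\in\cF$ has a steering $\rho$ such that, for every $x_{1:n}$,
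\[
\KL(\rho\|\pi)+\EE_\rho\sum_{t=1}^n\psi\big(f(x_t)-v_t,\,w_t\big)\lesssim L_n(\cF).
\]
\end{proposition}

The proof is in Appendix~\ref{app:cover}. The widths $w_t$ are needed only for logarithmic loss.

\subsection{Comparison to Sequential Scale-Sensitive Dimension}\label{sec:compare}

The dimension $\sfat(\cF,\alpha)$ of \cite{RST15} is the largest depth of a complete gap tree whose gaps all equal $\alpha$. Write
\[
\Psi_n(\cF)=\sup_{\alpha>0}\min\{n\alpha^2,\sfat(\cF,\alpha)\}.
\]

\begin{proposition}\label{prop:sauer}
Every class satisfies $L_n(\cF)\gtrsim\Psi_n(\cF)$ and, for every $\alpha>0$,
\[
\log N_n(\cF)\le4n\alpha^2+\sum_{i\ge0}(2i+1)\,\sfat(\cF,2^i\alpha).
\]
\end{proposition}

The first inequality cannot be reversed in general: indicators of single integers have $\Psi_n=1$ and $N_n=n+1$. Under convexity, however, the sum over scales collapses to its first term.

\begin{proposition}\label{prop:convex}
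If $\cF$ is convex, then $\log N_n(\cF)\le4n\alpha^2+49\,\sfat(\cF,\alpha)$ for every $\alpha>0$. Consequently $L_n(\cF)\asymp\Psi_n(\cF)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:compare}. For the second, we show that every finite subset of a convex class contains a large subset whose dimension decays geometrically over the scales $2^i\alpha$.

\subsection{Tight Bounds for Online Regression}\label{sec:main}

On round $t$, Nature presents $x_t\in\cX$, the forecaster predicts $\hy_t$, and Nature reveals $y_t\in[-2,2]$. This is the label range used in \cite{JPR25a}. In the \emph{well-specified} game, Nature fixes $f\in\cF$ and follows any randomized strategy satisfying $\EE[y_t\mid x_{1:t},y_{1:t-1}]=f(x_t)$. The contexts may depend on $f$ and on the past. To avoid questions of measurability, we take forecasters to be deterministic and Nature's distributions to be finitely supported. Define
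\[
\cE_n(\cF)=\inf_{\text{forecaster}}\ \sup_{f,\ \text{Nature}}\ \EE\sum_{t=1}^n(\hy_t-f(x_t))^2 .
\]
This is also the minimax expected regret against the true function. It is the error that enters reductions from contextual bandits to regression \cite{FR20}.

\begin{theorem}\label{thm:main}
For every class $\cF$ and every $n\ge1$, we have $\cE_n(\cF)\asymp L_n(\cF)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Proposition~\ref{prop:convex} then gives the following.

\begin{corollary}\label{cor:convex}
For every convex class $\cF$ and every $n\ge1$,
\[
\cE_n(\cF)\asymp\sup_{\alpha>0}\min\{n\alpha^2,\sfat(\cF,\alpha)\}.
\]
\end{corollary}

\paragraph{Application: Sequential Probability Assignment} Let $\cQ$ be a class of conditional distributions $q(\cdot\mid x)$ on a finite alphabet $\cY$. Nature fixes $q\in\cQ$, chooses contexts as above, and draws $y_t\sim q(\cdot\mid x_t)$. The forecaster outputs a distribution $\widehat q_t$ before seeing $y_t$. The minimax redundancy is
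\[
\Red_n(\cQ)=\inf_{\text{forecaster}}\ \sup_{q,\ \text{Nature}}\ \EE\sum_{t=1}^n\KL\big(q(\cdot\mid x_t)\,\|\,\widehat q_t\big).
\]
Let $\sqrt\cQ$ be the class of functions $(x,y)\mapsto\sqrt{q(y\mid x)}$ on $\cX\times\cY$.

\begin{theorem}\label{thm:log}
For every $\cQ$ and every $n\ge1$,
\[
L_n(\sqrt\cQ)\lesssim\Red_n(\cQ)\lesssim L_{|\cY|n}(\sqrt\cQ)\lesssim|\cY|\,L_n(\sqrt\cQ).
\]
\end{theorem}

The proof is also in Appendix~\ref{app:main}. The probabilities need not be bounded away from zero. The square-root scale was used in \cite{JPR25b} to bound worst-case regret, with bounds that match up to logarithmic factors for binary outcomes in the Donsker regime.

\subsection{Offset Rademacher Complexity and Arbitrary Labels}\label{sec:adv}

With arbitrary $y_t\in[-2,2]$, the minimax regret is
\[
\cV_n(\cF)=\Big\{\sup_{x_t}\inf_{\hy_t}\sup_{y_t}\Big\}_{t=1}^n\Big[\sum_{t=1}^n(\hy_t-y_t)^2-\inf_{f\in\cF}\sum_{t=1}^n(f(x_t)-y_t)^2\Big].
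\]
It satisfies $\cV_n\ge\cE_n$. Chaining the offset Rademacher process along the covers of Proposition~\ref{prop:cover} bounds it by a series, and each term of that series is also a lower bound.

\begin{theorem}\label{thm:adv}
For every $\cF$ and $n\ge1$, let $a_j=2^{-j}\min\{n,L_{4^jn}(\cF)\}$. Then
\[
\sup_{j\ge0}a_j\ \lesssim\ \cV_n(\cF)\ \lesssim\ \sum_{j\ge0}a_j .
\]
\end{theorem}

\begin{corollary}\label{cor:adv}
The following hold, with constants depending only on those in the hypotheses.
\begin{enumerate}
\item If $L_{4^jn}(\cF)\le B\,2^{\theta j}L_n(\cF)$ for some $\theta<1$ and all $j\ge0$, then $\cV_n(\cF)\asymp L_n(\cF)$.
\item If $\sfat(\cF,\alpha)\asymp\alpha^{-p}$ for $\alpha\le\alpha_0$, then $\cV_n(\cF)\asymp n^{p/(p+2)}$ when $0<p<2$, and $\cV_n(\cF)\asymp n^{1-1/p}$ when $p>2$.
\end{enumerate}
\end{corollary}

At $p=2$ both ends of Theorem~\ref{thm:adv} are attained. Thus the orders of the numbers $L_m$, $m\ge1$, do not determine the order of $\cV_n$ for every class.

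\begin{proposition}\label{prop:critical}
There are two classes with $\sfat(\cF,\alpha)\asymp\alpha^{-2}$ for $\alpha\le1$, and hence $L_n\asymp\sqrt n$, whose regrets are of order $\sqrt n$ and $\sqrt n\log n$ respectively.
\end{proposition}

These three statements are proved in Appendix~\ref{app:adv}.

\section{Trees with a Fixed Gap}\label{sec:fix}

\subsection{The Fixed-Gap Dimension}

The next definition is the gapped dimension of \cite{JPR25a} at scale $(\alpha,\alpha/20)$, except that the two witness values are exactly $\alpha$ apart. It is the sequential form of the requirement $f^\eps(x_t)\approx s_t+\eps_t\alpha/2$ that motivates that paper.

\begin{definition}[Fixed-Gap Dimension]
Let $\dfix(\cF,\alpha)$ be the largest $d$ for which there are $x_t(\eps)\in\cX$ and $s_t(\eps)\in\RR$, depending only on $\eps_{1:t-1}$, and functions $f^\eps\in\cF$ such that
\[
\big|f^\eps(x_t(\eps))-s_t(\eps)-\eps_t\alpha/2\big|\le\alpha/20\qquad\text{for all }\eps\in\{-1,1\}^d\text{ and }t\le d.
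\]
\end{definition}

Such a tree is a complete gap tree with gaps $0.9\alpha$, so $\dfix(\cF,\alpha)\le\sfat(\cF,0.9\alpha)$. Call $\cF$ \emph{star-shaped} if there is $f_0$ with $f_0+\tau(f-f_0)\in\cF$ for all $f\in\cF$ and $\tau\in[0,1]$. Convex classes are star-shaped. For a star-shaped class, shrinking toward $f_0$ shows that $\dfix(\cF,\alpha)$ is nonincreasing in $\alpha$.

\subsection{Tight Bounds for Absolute Error}

Let $\cA_n(\cF)$ be defined like $\cE_n(\cF)$, with $|\hy_t-f(x_t)|$ in place of the square.

\begin{theorem}\label{thm:abs}
For every star-shaped class $\cF$ and every $n\ge1$,
\[
\cA_n(\cF)\asymp\sup_{\alpha>0}\min\Big\{n\alpha,\ \frac{\dfix(\cF,\alpha)}{\alpha}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:abs}. One cannot replace $\dfix$ by $\sfat$ here. Consider the convex classes $\{x\mapsto\theta\}$ and $\{x\mapsto\theta x\}$ on $[0,1]$, with $|\theta|\le1$. For small $\alpha$ both have $\sfat\asymp\log(1/\alpha)$, so both have $\cE_n\asymp\log n$. The first has $\dfix=1$, and so $\cA_n\asymp\sqrt n$. The second has $\dfix\asymp\log(1/\alpha)$, as seen from $\theta=\sum_i\eps_i20^{-i}$ and $x_t=20^t\alpha/2$, and so $\cA_n\asymp\sqrt{n\log n}$. Contexts of growing size produce a similar logarithm in linear bandits \cite{LWZ19}.

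\begin{thebibliography}{FHMM23}
\bibitem[AB07]{AB07} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 2007.
\bibitem[ABD+21]{ABD21} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021.
\bibitem[AHK+23]{AHK23} I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. \emph{NeurIPS}, 2023.
\bibitem[BDR21]{BDR21} A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. \emph{COLT}, 2021.
\bibitem[Bha21]{Bha21} S. Bhaskar. Thicket density. \emph{Journal of Symbolic Logic}, 2021.
\bibitem[BPS09]{BPS09} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[FHMM23]{FHMM23} Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. \emph{COLT}, 2023.
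\bibitem[FR20]{FR20} D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Hor63]{Hor63} M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Transactions on Information Theory}, 1963.
\bibitem[JPR25a]{JPR25a} Z. Jia, Y. Polyanskiy, and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.
\bibitem[JPR25b]{JPR25b} Z. Jia, Y. Polyanskiy, and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823, 2025.
\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
\bibitem[LWZ19]{LWZ19} Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019.
\bibitem[Mou23]{Mou23} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
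\bibitem[MV03]{MV03} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 2003.
\bibitem[RS14]{RS14} A. Rakhlin and K. Sridharan. Online nonparametric regression. arXiv:1402.2594, 2014.
\bibitem[RST15]{RST15} A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 2015.
\bibitem[ST26]{ST26} S. Shao and D. Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.
\bibitem[YB99]{YB99} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 1999.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:var}}

We use three elementary facts throughout. First, a gap tree can be \emph{pruned} to any nonempty subset of its leaves, by deleting the other branches and contracting nodes left with one child. No cost increases. Second, restarting a forecaster gives $\cE_{kn}\le k\cE_n$ for positive integers $k$, and likewise for $\cV$, $\cA$ and $\Red$. Third, for distributions $\rho,\pi$ on a finite set and any function $U$,
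\begin{equation}\label{eq:dv}
\EE_\rho U\le\KL(\rho\|\pi)+\log\EE_\pi e^U .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

Let $\lambda=\log(4N_n(\cF))/n$. For nonempty $\cG\subseteq\cF$, define the potential
\begin{equation}\label{eq:Z}
Z(\cG)=\sup_{\text{gap trees for }\cG}\ \sum_{\text{leaves }\ell}e^{-\lambda\,\mathrm{cost}(\ell)},
\end{equation}
and let $Z(\emptyset)=0$. The potential is monotone under inclusion and is at least $1$ on nonempty classes.

\begin{lemma}\label{lem:Z}
We have $Z(\cF)\le4N_n(\cF)$. Further, let $\cG\ne\emptyset$ and $\cG_1,\cG_2\subseteq\cG$. Suppose that at some context the values of one of $\cG_1,\cG_2$ exceed those of the other by at least $\gamma\ge2\sqrt\lambda$. Then $a=Z(\cG_1)/Z(\cG)$, $b=Z(\cG_2)/Z(\cG)$ and $\xi=\lambda/\gamma^2$ satisfy
\begin{equation}\label{eq:split}
a+b\le3/2\qquad\text{and}\qquad a^2\le2(1-b)+16\xi^2 .
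\end{equation}
\end{lemma}

\begin{proof}
Take a tree whose costs are at most $m+n$. Walk down each branch, and stop at a leaf or at the first node whose own term would bring the accumulated cost above $n$. Replacing each stopping node by one of its leaves shows that there are at most $N_n$ stopping nodes. Each of them is a leaf or has two subtrees with costs at most $m$. Hence $N_{m+n}\le2N_nN_m$, and $N_{kn}\le(2N_n)^k$. By pruning, any tree has at most $N_{kn}$ leaves of cost at most $kn$. Therefore
\[
Z(\cF)\le\sum_{k\ge1}(2N_n)^k(4N_n)^{-(k-1)}=4N_n .
\]

Joining trees for $\cG_1$ and $\cG_2$ under a new root gives $a+b\le e^\xi\le1+2\xi\le3/2$. If one class is empty, this holds by monotonicity. The second inequality of \eqref{eq:split} is immediate if $a\le4\xi$. Otherwise $1-b\ge a-2\xi\ge a/2\ge a^2/2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\emptyset\ne\cG\subseteq\cF$ and $x\in\cX$. For an interval $I$, put $z(I)=Z(\{g\in\cG:g(x)\in I\})/Z(\cG)$. There are $v\in[-1,1]$, $w>0$ and a finitely supported distribution $\pi$ on intervals such that every $f\in\cG$ satisfies
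\[
\log\Phi(f)\ge\tfrac16\psi(f(x)-v,w)-600\lambda,\qquad\text{where }\ \Phi(f)=\sum_{I\ni f(x)}\pi(I)\,z(I)^{-50}.
\]
\end{lemma}

\begin{proof}
If $\lambda>1/600$, take $v=0$, $w=1$ and $\pi(\RR)=1$. Now assume $\lambda\le1/600$.

\emph{Construction.} Let $v=\sup\{\theta:z([\theta,\infty))>3/4\}$. Let $r$ range over the numbers $2^i\sqrt\lambda\le1$ with integer $i\ge1$, and let $s$ range over $\{-1,1\}$. For each pair $(r,s)$ define
\[
A=\{\theta:s(\theta-v)\ge2r\},\qquad B=\{\theta:s(\theta-v)\le r\},\qquad a=z(A),\qquad b=z(B),
\]
suppressing the indices. Then \eqref{eq:split} holds with $\xi=\lambda/r^2$. Also $a\le3/4$. For $s=1$ this follows from the definition of $v$. For $s=-1$ the definition gives $b>3/4$, and $a+b\le3/2$.

For each pair, give $A$ probability $r^2a^2/8$ and give $B$ probability $r^2/8$. These probabilities sum to at most $2/3$, and the rest goes to $\RR$. Set
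\[
w=\lambda+\sum_{r,s}r^2a^2/8\ \le1 .
\]

\emph{Analysis.} Let $\theta=f(x)$ and $\delta=|\theta-v|\le2$. Then $\Phi(f)=1+\sum_{r,s}r^2T/8$, where
\[
T=\begin{cases}
b^{-50}-1-a^2\ \ge\ a^2-32\lambda^2/r^4&\text{if }\theta\in B,\\
-1-a^2\ \ge\ a^2-3&\text{if }\theta\notin A\cup B,\\
a^{-48}-1-a^2\ \ge\ a^2+(a^{-48}-3)&\text{if }\theta\in A.
\end{cases}
\]
The first line uses $b^{-50}-1\ge4(1-b)$ and \eqref{eq:split}. We add up the right-hand sides. The terms $a^2$ contribute $w-\lambda$. The negative terms of the first line contribute at least $-\sum_{r,s}4\lambda^2/r^2\ge-3\lambda$. The second case occurs for at most one pair, and that pair has $r<\delta$. The parentheses in the third line are nonnegative. Thus
\begin{equation}\label{eq:phi}
\Phi(f)\ge1+w-4\lambda-\tfrac38\delta^2+\sum_{r,s:\ \theta\in A}\tfrac{r^2}{8}(a^{-48}-3).
\end{equation}

If $\delta\ge4\sqrt\lambda$, some pair has $\theta\in A$ and $\delta/4<r\le\delta/2$. For this pair $w\ge\delta^2a^2/128$, so $a^{-2}\ge\max\{1,\delta^2/(128w)\}$. Since $a^{-46}\ge(4/3)^{46}\ge2^{15}$, we get $a^{-48}\ge2^{14}+128\delta^2/w$. The sum in \eqref{eq:phi} is then at least $\delta^2(3+\delta^2/w)$. If instead $\delta<4\sqrt\lambda$, then $w\ge\lambda$ gives $\delta^2(2+\delta^2/w)+\frac38\delta^2\le294\lambda$. In both cases, with $S=w+\delta^2(2+\delta^2/w)$,
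\[
\Phi(f)\ge1+S-300\lambda\ge(1+S)e^{-600\lambda}.
\]
Finally, $\log(1+S)\ge w/2$ because $w\le1$. Concavity of the logarithm and $\delta^2/4\le1$ give $\log(1+S)\ge\frac{\delta^2}4\log(3+\delta^2/w)$. Together these yield $\psi(\delta,w)\le6\log(1+S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
If $n\Delta^2\le1$, fix $f_0\in\cF$ and announce $v_t=f_0(x_t)$ and $w_t=\Delta^2$. The sum is at most $3n\Delta^2$.

Otherwise the expert maintains a class $\cG_t$, starting from $\cG_1=\cF$. It applies Lemma~\ref{lem:step} to $(\cG_t,x_t)$, announces $(v_t,w_t)$, draws $I_t\sim\pi_t$, and sets $\cG_{t+1}=\{g\in\cG_t:g(x_t)\in I_t\}$. If the class becomes empty, it announces $(0,1)$ from then on. Steer it by
\[
\rho_t(I)=\pi_t(I)\,\mathbf 1\{f(x_t)\in I\}\,z_t(I)^{-50}/\Phi_t(f).
\]
Under this steering $f\in\cG_t$ for all $t$. Along every trajectory,
\[
\sum_{t=1}^n\Big[\log\frac{\rho_t(I_t)}{\pi_t(I_t)}+\frac16\psi(f(x_t)-v_t,w_t)\Big]\le50\log\frac{Z(\cF)}{Z(\cG_{n+1})}+600\lambda n\le650\log(4N_n).
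\]
Take expectations under $\rho$, and note that $L_n=\log N_n+1$ in this case.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:compare}}\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:sauer}]
Let $m=\min\{n\alpha^2,\sfat(\cF,\alpha)\}$. If $m\ge1$, a complete tree gives $N_n\ge2^{\lfloor m\rfloor}$. If $0<m<1$, then $\alpha\le\Delta$ and $m\le\min\{1,n\Delta^2\}$. This proves the first claim.

For the second, fix a tree with costs at most $n$ and run a random walk down from its root. At a node with gap $\gamma<\alpha$, choose each child with probability $1/2\ge e^{-\alpha^2/\gamma^2}$. At a node with $2^i\alpha\le\gamma<2^{i+1}\alpha$, compute $\sfat(\cdot,2^i\alpha)$ for the sets of leaves below the node and below each child. One child has a strictly smaller value than the node, since otherwise two shattered trees could be joined into a deeper one. Move to this child with probability $2^{-2i-1}$. Move to the other with probability $1-2^{-2i-1}\ge e^{-4^{-i}}\ge e^{-4\alpha^2/\gamma^2}$.

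For each $i$, a branch contains at most $\sfat(\cF,2^i\alpha)$ moves to the child with the smaller value. So every leaf is reached with probability at least $\exp(-4n\alpha^2-\sum_i(2i+1)\sfat(\cF,2^i\alpha))$. These probabilities sum to one.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $\cF$ be convex with $d=\sfat(\cF,\alpha)<\infty$. Every finite nonempty $\Lambda\subseteq\cF$ has a subset $\Lambda'$ with $|\Lambda'|\ge2^{-d}|\Lambda|$ and
\[
\sfat(\Lambda',s)\le8d\alpha/s\qquad\text{for all }s\ge\alpha .
\]
\end{lemma}

\begin{proof}
The case $d=0$ is trivial, so let $d\ge1$ and $D=d+1\le2d$. Suppose the lemma fails. Then every $\Lambda'\subseteq\Lambda$ of size at least $2^{-d}|\Lambda|$ has a complete tree of some depth $m\ge1$ and gap $s\ge\alpha$ with $ms\ge4D\alpha$. Necessarily $m\le d$, and so $s\ge4\alpha$.

Put $\alpha_r=2\alpha(1-\frac r{2D})$. We prove the following for $r=0,\ldots,D$ by induction:
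\begin{quote}
If $\Lambda'\subseteq\Lambda$ and $|\Lambda'|\ge2^{r-D}|\Lambda|$, then $\sfat(\conv\,\Lambda',\alpha_r)\ge r$.
\end{quote}
The case $r=D$ gives $\sfat(\cF,\alpha)\ge d+1$, a contradiction.

The case $r=0$ is trivial. For $r\ge1$, take the tree of depth $m$ and gap $s$ for $\Lambda'$, with leaf functions $g^\ell$. If $m\ge r$ we are done, so suppose $m<r$.

Attach a set to each node, starting with $\Lambda'$ at the root. At a node $u$, take a median of the values at $x_u$ of the functions in its set. Pass the functions at or below the median to the left child, and those at or above it to the right child. Each leaf $\ell$ receives a set $\Lambda^\ell$ of size at least $2^{r-m-D}|\Lambda|$. By induction, $\conv\,\Lambda^\ell$ has a complete tree of depth $r-m$ and gap $\alpha_{r-m}$.

Hang this tree below $\ell$, and replace each of its leaf functions $h$ by
\[
\tau g^\ell+(1-\tau)h\in\conv\,\Lambda',\qquad\tau=\frac m{2D}.
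\]
Consider a node in the top $m$ levels. The functions $h$ on its left are at most the median and those on its right are at least the median. Its gap is therefore at least $\tau s\ge2\alpha\ge\alpha_r$. At a lower node, $g^\ell$ is common to both sides, so the gap is at least $(1-\tau)\alpha_{r-m}\ge\alpha_r$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Assume $d=\sfat(\cF,\alpha)$ is finite. Let $\Lambda$ be the set of leaf functions of a tree attaining $N_n(\cF)$; these functions are distinct. Prune the tree to the set $\Lambda'$ of Lemma~\ref{lem:regular}, and apply Proposition~\ref{prop:sauer} to the class $\Lambda'$:
\[
\log N_n(\cF)\le d+\log|\Lambda'|\le d+4n\alpha^2+8d\sum_{i\ge0}(2i+1)2^{-i}=4n\alpha^2+49d .
\]
Now choose $\alpha$ with $n\alpha^2=2\Psi_n$. The definition of $\Psi_n$ forces $\sfat(\cF,\alpha)\le\Psi_n$, so $\log N_n\le57\Psi_n$. Scales just below $\Delta$ show that $\min\{1,n\Delta^2\}\le\Psi_n$. The reverse bound is in Proposition~\ref{prop:sauer}.
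\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:main}}\label{app:main}

All our lower bounds for general classes use one strategy, which we call the \emph{descent}. Fix a gap tree with $N$ leaves and integers $k_u\ge1$ whose sum along every branch is at most $m$. Nature draws a uniform leaf $\ell$, with function $f$, and starts at the root.

At node $u$, it presents $x_u$ for a block of $k_u$ rounds. The labels are drawn from distributions that depend on $\ell$ and on the transcript, and are specified in each application. After the block, Nature finds the child of $u$ that is more likely to lie above $\ell$ given the transcript, breaking ties to the left. If this child does lie above $\ell$, then with probability $1/2$ Nature raises a flag and moves there. In every other case it raises no flag and starts another block at $u$. On reaching the leaf, it presents a fixed context with well-specified labels.

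The \emph{transcript} consists of the labels and flags so far. It determines the current node and the forecaster's prediction. Let $u_t$ be the node on round $t$, and let $b_t\in\{0,1\}$ indicate that $\ell$ is in its right subtree. Conditionally on the transcript before round $t$, define
\[
\beta_t=\EE b_t,\quad\nu_t=\beta_t(1-\beta_t),\quad\mu_t=\EE f(x_t),\quad\sigma_t^2=\mathrm{Var}\,f(x_t),\quad J_t=I(\ell;y_t).
\]
The conditional means of $f(x_t)$ given $b_t=1$ and given $b_t=0$ differ by at least the gap. Hence
\begin{equation}\label{eq:var}
\sigma_t^2\ge\gamma_{u_t}^2\nu_t,\qquad\mathrm{Cov}(f(x_t),b_t)\ge\gamma_{u_t}\nu_t .
\end{equation}

\begin{lemma}\label{lem:descent}
With the summands taken to be zero once the leaf is reached,
\[
\tfrac12\log N\le\EE\sum_{t=1}^{8m}\big(J_t+2\nu_t/k_{u_t}\big).
\]
\end{lemma}

\begin{proof}
Given the transcript, each block ends with a flag with probability at least $1/4$. A visited node $u$ therefore takes at most $4k_u$ rounds in expectation. Only ancestors of $\ell$ are visited, so the leaf is reached in expected time at most $4m$. With probability at least $1/2$, the transcript after $8m$ rounds determines $\ell$. Its mutual information with $\ell$ is thus at least $\frac12\log N$.

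We expand this information by the chain rule. The labels contribute $\EE\sum_tJ_t$. Consider a block that ends by round $8m$, an event determined at the start of the block. Let $\beta$ be the posterior probability of the right child after its last label. Given $\ell$, the flag is a fair coin if $\ell$ is below the likelier child, and is absent otherwise. Mutual information is at most the average divergence to any fixed law. Comparing with a fair coin, the flag contributes at most
\[
\min\{\beta,1-\beta\}\log2\le2\beta(1-\beta).
\]
Within the block the posterior probability is a martingale, and $\beta(1-\beta)$ is concave. Given the start of the block, the expectation of $\beta(1-\beta)$ is therefore at most that of each $\nu_t$ in the block, and so at most that of their average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Run the descent with labels in $\{-2,2\}$ of mean $f(x_t)$. For two laws on $\{-2,2\}$ with means $\theta$ and $\mu\in[-1,1]$,
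\begin{equation}\label{eq:chi}
\KL\le\chi^2=\frac{(\theta-\mu)^2}{4-\mu^2}\le\frac{(\theta-\mu)^2}3 .
\end{equation}
Thus $J_t\le\sigma_t^2/3$. Lemma~\ref{lem:descent} and \eqref{eq:var} give
\begin{equation}\label{eq:lower}
\EE\sum_{t=1}^{8m}\sigma_t^2\gtrsim\min\big\{1,\min_uk_u\gamma_u^2\big\}\log N .
\end{equation}
Any forecaster has conditional squared error at least $\sigma_t^2$, so the left side is at most $\cE_{8m}$.

Take a tree attaining $N_n$, with $k_u=\lceil\gamma_u^{-2}\rceil\le4\gamma_u^{-2}$ and $m=4n$. This gives $\log N_n\lesssim\cE_{32n}\le32\cE_n$. Next take a tree with two leaves and gap close to $\Delta$, with $k_u=m=n$. This gives $\min\{1,n\Delta^2\}\lesssim\cE_n$.

\emph{Upper bound.} Use the expert of Proposition~\ref{prop:cover} with weights $W_t=\exp(-\frac1{18}\sum_{s\le t}(v_s-y_s)^2)$, and predict $\hy_t=\EE_\pi[W_{t-1}v_t]/\EE_\pi W_{t-1}$. The map $v\mapsto e^{-(v-y)^2/18}$ is concave on $|v-y|\le3$. By Jensen's inequality and \eqref{eq:dv}, every data sequence satisfies
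\[
\sum_t(\hy_t-y_t)^2\le-18\log\EE_\pi W_n\le18\,\KL(\rho\|\pi)+\EE_\rho\sum_t(v_t-y_t)^2,
\]
where $\rho$ is the steering for the true $f$. Subtract $\sum_t(f(x_t)-y_t)^2$ and take expectations over Nature. Both $\hy_t$ and $\EE_\rho v_t$ are functions of $(x_{1:t},y_{1:t-1})$, so the cross terms vanish. We obtain
\[
\EE\sum_t(\hy_t-f(x_t))^2\le\EE\Big[18\,\KL(\rho\|\pi)+\EE_\rho\sum_t(v_t-f(x_t))^2\Big]\lesssim L_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
\emph{Lower bound.} Run the descent on a gap tree for $\sqrt\cQ$. At a node labeled $(x_u,y_u)$, present $x_u$ and draw the label from $q(\cdot\mid x_u)$. Let $\bar q_t$ be the posterior mean of this distribution. Any forecaster has conditional loss at least $J_t=\EE\,\KL(q\|\bar q_t)$. Since $\KL(q\|\bar q)\ge\sum_y(\sqrt{q(y)}-\sqrt{\bar q(y)})^2$, the quantity $J_t$ is at least the posterior variance of $\sqrt{q(y_u\mid x_u)}$, which is at least $\gamma_u^2\nu_t$. So \eqref{eq:lower} holds with $J_t$ in place of $\sigma_t^2$. The same two choices of tree finish the argument.

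\emph{Upper bound.} Apply Proposition~\ref{prop:cover} to $\sqrt\cQ$ with horizon $|\cY|n$. On round $t$, feed the expert the contexts $(x_t,y)$, $y\in\cY$, in a fixed order. From its announcements form $h_t(y)=v_{t,y}^2+w_{t,y}$, and normalize $h_t$ to a distribution $\bar h_t$. Let $\widehat q_t$ be the Bayes mixture of the $\bar h_t$ under $\pi$, so that $\prod_t\widehat q_t(y_t)=\EE_\pi\prod_t\bar h_t(y_t)$. The law of $\bar h_t$ under $\rho$ depends only on $q$ and $x_{1:t}$. By \eqref{eq:dv}, the redundancy is therefore at most
\[
\EE\Big[\KL(\rho\|\pi)+\EE_\rho\sum_t\KL\big(q(\cdot\mid x_t)\|\bar h_t\big)\Big].
\]
The inequality $\log z\le z-1$ gives $\KL(q\|\bar h)\le\sum_y[q(y)\log\frac{q(y)}{h(y)}-q(y)+h(y)]$.

Fix $y$, and write $\theta=\sqrt{q(y)}$, $h=v^2+w$ and $\delta=|\theta-v|$. The summand is at most $C(\theta-\sqrt h)^2\log(e+\theta^2/h)$. Indeed, with $z=\theta/\sqrt h$, the ratio
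\[
\frac{z^2\log z^2-z^2+1}{(z-1)^2\log(e+z^2)}
\]
extends continuously to $[0,\infty)$ and tends to $1$ at infinity. Now $|\theta-\sqrt h|\le\delta+\sqrt w$ and $\theta^2/h\le2+2\delta^2/w$. Since $w\log(e+\delta^2/w)\le w+\delta^2$, the summand is at most $C\psi(\delta,w)$. Proposition~\ref{prop:cover} gives $\Red_n\lesssim L_{|\cY|n}(\sqrt\cQ)$. The last inequality of the theorem follows from Theorem~\ref{thm:main} and $\cE_{kn}\le k\cE_n$.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:adv}}\label{app:adv}

\begin{lemma}\label{lem:sudakov}
If $d$ is an integer with $1\le d\le\min\{n,\sfat(\cF,\alpha)\}$, then $\cV_n(\cF)\gtrsim\min\{d,\alpha\sqrt{nd}\}$.
\end{lemma}

\begin{proof}
Run the descent on a complete tree of depth $d$ and gap $\alpha$, with $k_u=k=\lfloor n/d\rfloor$ and $m=n$. Use labels in $\{-2,2\}$ with mean $f(x_t)+(b_t-\beta_t)/(2\sqrt k)$. Their mean given the transcript is $\mu_t$, which is therefore the best prediction. By \eqref{eq:var}, the conditional regret against $f$ on round $t$ is at least
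\[
\EE\big[2(f(x_t)-\mu_t)(y_t-\mu_t)-(f(x_t)-\mu_t)^2\big]\ge\sigma_t^2+\alpha\nu_t/\sqrt k .
\]
By \eqref{eq:chi}, $J_t\le\sigma_t^2+\nu_t/k$. Lemma~\ref{lem:descent} then gives $d\lesssim\EE\sum_t(\sigma_t^2+\nu_t/k)$. Hence $8\cV_n\ge\cV_{8n}\gtrsim d\min\{1,\alpha\sqrt k\}$, and $k\ge n/(2d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
\emph{Lower bound.} Fix $j$, and put $m=4^jn$ and $H=\log N_m$. Lemma~\ref{lem:sudakov} with $d=1$ gives
\begin{equation}\label{eq:small}
2^{-j}\min\{1,m\Delta^2\}\le\min\{1,\Delta\sqrt n\}\lesssim\cV_n .
\end{equation}
It remains to show that $2^{-j}\min\{n,H\}\lesssim\cV_n$. We may assume $H>0$, which implies $m\Delta^2\ge1$. If $H\le48\log(4N_n)$, the claim follows from \eqref{eq:small} and $\log N_n\lesssim\cE_n\le\cV_n$. So assume $H>48\log(4N_n)$.

Let $\lambda$ and $Z$ be as in \eqref{eq:Z}, for horizon $n$. Put $\alpha^2=H/(16m)$ and $\Gamma=2^{j+1}\sqrt\lambda$. On a tree attaining $N_m$, run the walk from the proof of Proposition~\ref{prop:sauer}, modified at nodes with gap $\gamma\ge\Gamma$ as follows. Let $a\le b$ be the potentials of the two children's leaf sets, divided by the potential of the node's leaf set. By \eqref{eq:split}, $a\le3/4$. Move to the first child with probability $a^2$, and to the second with probability
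\[
1-a^2\ge e^{-2a^2}\ge b^4e^{-32\lambda^2/\gamma^4}.
\]
Along a branch, the ratios of potentials multiply to at least $1/Z(\cF)$. The terms $\lambda^2/\gamma^4$ at these nodes sum to at most $\lambda^2m/\Gamma^2=\lambda n/4$. The modified nodes therefore contribute a factor of at least $(4N_n)^{-12}$ to the probability of a leaf, and
\[
H\le12\log(4N_n)+4m\alpha^2+\sum_{i\ge0:\ 2^i\alpha<\Gamma}(2i+1)\,\sfat(\cF,2^i\alpha).
\]
The last sum is thus at least $H/2$. Since $\Gamma/\alpha<2\cdot4^j$, there is an $i\le2j$ with $\sfat(\cF,2^i\alpha)\gtrsim2^{-i/2}H$. Let $d=\min\{n,\sfat(\cF,2^i\alpha)\}$ and $h=\min\{n,H\}$. Then
\[
d\gtrsim2^{-i/2}h\ge2^{-j}h\qquad\text{and}\qquad2^i\alpha\sqrt{nd}=\tfrac14\,2^{i-j}\sqrt{Hd}\gtrsim2^{-j}h .
\]
Lemma~\ref{lem:sudakov} completes the lower bound.

\emph{Upper bound.} Let $\eps_t$ be independent uniform signs. By \cite[Lemma 4]{RS14} with label bound $2$,
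\[
\cV_n\le\sup_{x,\mu}\EE\sup_{f\in\cF}\sum_{t=1}^n\big[8\eps_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2\big],
\]
where $x_t\in\cX$ and $\mu_t\in[-2,2]$ are functions of $\eps_{1:t-1}$. Fix $x$, $\mu$ and any selection $\eps\mapsto f^\eps$, and write $f_t=f^\eps(x_t)$. We chain using relative entropy, in the manner of \cite{AB07}.

Put $H_j=L_{4^jn}$. Run the expert of Proposition~\ref{prop:cover} with horizon $4^jn$ on the sequence in which each $x_t$ is repeated $4^j$ times. Let $v_t^j$ be the average of its predictions on the $t$-th group. Consider two joint laws, in both of which $\eps$ is uniform and the experts are independent given $\eps$. Under $P$ they follow their own kernels, and under $Q$ they are steered toward $f^\eps$. Expert $j$ contributes at most $CH_j$ to the relative entropy of $Q$ with respect to $P$. By convexity,
\[
\EE_Q\sum_t(f_t-v_t^j)^2\lesssim4^{-j}H_j .
\]

Let $D_t$ be $v_t^0-\mu_t$ or $v_t^{j+1}-v_t^j$. Under $P$, the sign $\eps_t$ is independent of $(\eps_{1:t-1},D_{1:t})$, so $\EE_P\exp\sum_t(\eta\eps_tD_t-\eta^2D_t^2/2)\le1$ for $\eta>0$. Apply \eqref{eq:dv} to the law of $\eps$ and the experts appearing in $D$:
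\[
\EE_Q\sum_t\eps_tD_t\le\frac{\KL}{\eta}+\frac\eta2\,\EE_Q\sum_tD_t^2 .
\]
For $D_t=v_t^0-\mu_t$, take $\eta=1/8$ and use $(f_t-\mu_t)^2\ge\frac12D_t^2-(f_t-v_t^0)^2$. This gives $\EE_Q\sum_t[8\eps_tD_t-(f_t-\mu_t)^2]\lesssim H_0$. For $D_t=v_t^{j+1}-v_t^j$, take $\eta=2^j$ to get $\EE_Q\sum_t\eps_tD_t\lesssim2^{-j}H_{j+1}$. Bounding $\EE_Q\sum_t|f_t-v_t^J|$ by the Cauchy--Schwarz inequality, we conclude that for every $J\ge0$,
\[
\cV_n\lesssim\sum_{j=0}^J2^{-j}H_j+2^{-J}\sqrt{nH_J}.
\]
Choose the first $J$ with $H_J\ge n$. Then $H_J\lesssim n$, because $H_0\lesssim n$ and, by Theorem~\ref{thm:main}, $H_{j+1}\lesssim H_j$. If there is no such $J$, let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
In the first part, $a_0\asymp L_n$ and $a_j\le B2^{-(1-\theta)j}L_n$. In the second, Proposition~\ref{prop:sauer} with $\alpha\asymp m^{-1/(p+2)}$ gives $L_m\asymp m^{p/(p+2)}$. Hence $a_j\asymp2^{-j}\min\{n,(4^jn)^{p/(p+2)}\}$. For $p<2$, this decreases geometrically from $j=0$. For $p>2$, it increases geometrically until $2^j\asymp n^{1/p}$ and then decreases geometrically.
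\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
The first class consists of the linear functionals of norm at most one on the unit ball of $\ell_2$. It is standard that its dimension is of order $\alpha^{-2}$ and that online gradient descent has regret $O(\sqrt n)$.

For the second, let $\cX=\prod_{j\ge1}\mathbb Z/4^j\mathbb Z$. Let $\cF$ consist of the functions $x\mapsto\sum_j2^{-j}h_j(x^{(j)})$, where each $h_j$ takes values in $\{-1,1\}$. Varying $h_j$ alone shatters $4^j$ points at scale $2^{1-j}$. Functions that share $h_1,\ldots,h_j$ differ by at most $2^{1-j}$, so $\sfat(\cF,\alpha)\le\sum_{i\le j}4^i$ for $\alpha>2^{1-j}$. Thus $\sfat\asymp\alpha^{-2}$, and Theorem~\ref{thm:adv} gives $\cV_n\lesssim\sqrt n\log(2n)$.

By the lower bound in \cite[Lemma 4]{RS14}, for any fixed $x_t$ and $\mu_t\in[-1,1]$,
\[
\cV_n\ge\EE\sup_{f\in\cF}\sum_t\big[2\eps_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2\big].
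\]
Take $x_t^{(j)}=t\bmod4^j$. Fix $h_j\equiv1$ unless $\sqrt n\le4^j\le n$, and let $\mu_t$ be the contribution of the fixed levels. The squares sum to at most $4\sqrt n$. By Khintchine's inequality, each free level adds at least $c\sqrt n$ to the linear term. The number of free levels is of order $\log n$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:fix}}\label{app:abs}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
\emph{Lower bound.} Let $d=\min\{n,\dfix(\cF,\alpha)\}\ge1$, so that $\alpha<3$. Run the descent on a fixed-gap tree of depth $d$, with $k_u=\lfloor n/d\rfloor$ and well-specified labels in $\{-2,2\}$. By \eqref{eq:lower}, $\EE\sum_{t\le8n}\sigma_t^2\gtrsim\min\{d,n\alpha^2\}$. Given the transcript, $f(x_t)$ lies in an interval of length $1.1\alpha$. Projecting the prediction onto this interval shows that its conditional absolute error is at least $\sigma_t^2/(1.1\alpha)$. Hence $8\cA_n\ge\cA_{8n}\gtrsim\min\{\dfix(\cF,\alpha)/\alpha,\,n\alpha\}$.

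\emph{Upper bound.} We show that
\begin{equation}\label{eq:absupper}
\cA_n\lesssim n\alpha+d/\alpha\qquad\text{whenever }d=\dfix(\cF,\alpha)<\infty .
\end{equation}
This suffices: if $\Psi$ is the supremum in the theorem, then $\alpha=2\Psi/n$ satisfies $d/\alpha\le\Psi$.

Let $\gamma_j=16^j\alpha$, and let $J\ge0$ be the first index with $\gamma_J\ge1$. We construct forecasters $\hy^J,\ldots,\hy^0$ with values in $[-1,1]$, each using the one before. Fix $f$ and Nature's strategy, and define
\[
e_t^j=(|f(x_t)-\hy_t^j|-4\gamma_j)_+,\qquad B_j=\EE\sum_te_t^j .
\]
Take $\hy^J=0$, so that $B_J=0$. Now fix $j<J$ and write $\gamma=\gamma_j<1$.

\emph{A local expert.} On round $t$, cut the window of radius $8\gamma_{j+1}=128\gamma$ around $\hy_t^{j+1}$ into $M=2560$ cells of length $\gamma/10$. We treat the window as part of the context. The expert maintains a class $\cG$, initially $\cF$, with rank
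\[
D(\cG)=\sum_{i=10}^M\dfix(\cG,i\gamma/10)\le Md .
\]
The inequality uses that $\cF$ is star-shaped. Call a cell \emph{full} if the functions of $\cG$ whose value at $x_t$ lies in it form a nonempty class of rank $D(\cG)$. The centers of two full cells cannot be at distance $i\gamma/10$ with $i\ge10$, since joining their trees at that scale would exceed $\dfix(\cG,i\gamma/10)$.

The expert announces $v_t$, the center of a full cell clipped to $[-1,1]$, or $\hy_t^{j+1}$ if no cell is full. It then restricts $\cG$ to each cell with probability $\alpha^2/(2M)$, and otherwise keeps $\cG$.

Call a round a \emph{miss} if $f(x_t)$ is in the window and $|f(x_t)-v_t|>\gamma$. On a miss, the cell containing $f(x_t)$ is not full. Steer the expert to restrict to that cell with probability $\gamma^2$ on each miss, and to keep $\cG$ otherwise. Then $f$ stays in $\cG$, and every restriction lowers the rank. So, for any sequence of contexts and windows, the expected number of misses is at most $Md/\gamma^2$. By the chain rule,
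\begin{equation}\label{eq:localkl}
\KL(\rho\|\pi)\le n\alpha^2+Md\log(2M\gamma^2/\alpha^2)\lesssim n\alpha^2+(j+1)d .
\end{equation}
On a miss, $|f(x_t)-v_t|\le256\gamma$. If $f(x_t)$ is outside the window, then $e_t^{j+1}\ge4\gamma_{j+1}$ and $|f(x_t)-v_t|\le e_t^{j+1}+12\gamma_{j+1}\le4e_t^{j+1}$. Writing $r_t=(|f(x_t)-v_t|-\gamma)_+$, we get
\begin{equation}\label{eq:localerr}
\EE\,\EE_\rho\sum_tr_t\le256Md/\gamma+4B_{j+1}.
\end{equation}

\emph{Aggregation.} We use a smoothed weighted median, in the spirit of \cite{Hor63}. Let $\phi$ be the odd function that equals $0$ on $[0,2\gamma]$, equals $1$ on $[3\gamma,\infty)$, and is linear in between. Start with $W_0=1$. By continuity, we can choose $\hy_t^j\in[-1,1]$ with $\EE_\pi[W_{t-1}\phi(v_t-\hy_t^j)]=0$. Put $\phi_t=\phi(v_t-\hy_t^j)$ and
\[
W_t=W_{t-1}\Big(1+\frac\gamma9\,\phi_t\,(y_t-\hy_t^j)\Big).
\]
The weights are positive and $\EE_\pi W_n=1$, so \eqref{eq:dv} gives $\EE_\rho\log W_n\le\KL(\rho\|\pi)$. Use $|y_t-\hy_t^j|\le3$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/3$, and average over Nature:
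\[
\EE\,\EE_\rho\sum_t\big[\phi_t\,(f(x_t)-\hy_t^j)-\gamma\phi_t^2\big]\le\frac9\gamma\,\EE\,\KL(\rho\|\pi).
\]
Each summand is at least
\[
|\phi_t|\,(|v_t-\hy_t^j|-2\gamma)-r_t\ \ge\ (|v_t-\hy_t^j|-3\gamma)_+-r_t\ \ge\ e_t^j-2r_t .
\]
Together with \eqref{eq:localkl} and \eqref{eq:localerr}, this yields
\[
B_j\le\frac{C(n\alpha^2+(j+1)d)}{16^j\alpha}+8B_{j+1}.
\]
Unrolling the recursion gives $B_0\lesssim\sum_{j\ge0}2^{-j}(n\alpha+(j+1)d/\alpha)\lesssim n\alpha+d/\alpha$. The expected cumulative absolute error of $\hy^0$ is at most $4n\alpha+B_0$, which proves \eqref{eq:absupper}.
\end{proof}

\end{document}
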